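# Reaching Rational Expectations: The Length of the Adjustment Process

Claude

*Autonomous unpublished manuscript*

Jordan showed that, in finite state environments satisfying a Lipschitz condition, traders can learn the expectations which arise along an iterative price adjustment process. This paper determines how many iterations that process can require. Suppose that each of $N$ traders with strictly concave utilities receives a binary signal. If the Walrasian equilibria met along the way are unique, $N+1$ iterations suffice. Otherwise $2^N$ may be needed, even with two goods, at most three equilibria, and the highest equilibrium price always selected. With one additional uninformed trader and enough future states, each bound is attained on an open set of environments. In one of these environments, every estimation scheme which is successful in Jordan's sense needs on average at least $2^{N-1}-N$ iterations per period to approach the final price. *Journal of Economic Literature* Classification Numbers: D51, D82, D83, D84.

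## 1. INTRODUCTION

A price can inform traders only after it has been formed, and it is formed from demands which do not yet reflect its message. The adjustment process of Reiter [13], Kobayashi [11], and Jordan [8] deals with this circularity by iteration. A market clearing price is announced, traders condition their expectations on it, a new market clearing price is announced, and so on. Trade occurs once the announcements have ceased to be informative. The resulting price function is called a *dynamic equilibrium*.

Jordan [9] proved that when the environment is finite and satisfies a Lipschitz condition, Axiom L, all of the conditional expectations used in this process can be learned from repeated observation. His traders run a separate estimation procedure for every stage of the process, and are allowed infinitely many stages in each period. He observes that fewer than $N\cdot\#S$ stages are really needed, where $N$ is the number of traders and $S$ is the set of joint signals [9, Sect. 2.8]. This number is exponential in $N$ even if each trader has only one bit of private information. The significance of the learning theorem for a market of moderate size therefore depends on how far the bound can be lowered.

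Results for related processes suggest that it can be lowered a great deal. Geanakoplos and Polemarchakis [5] showed that two agents who exchange posterior probabilities stop learning within a number of rounds bounded by the sum of the sizes of their partitions. McKelvey and Page [12] extended finite convergence to the announcement of an aggregate statistic. The closest work is that of Feigenbaum, Fortnow, Pennock, and Sami [4], in whose market each of $N$ traders holds one bit and the price is the average of their expectations. They prove convergence within $N$ rounds by a dimension argument, and give an example requiring $N/2$ rounds. Chen, Mullen, and Chu [2] extend the upper bound to payoffs which are not determined by the signals. A Walrasian price is generally not an average of individual statistics, so these bounds do not apply to it. We know of no earlier example in which a market of traders with binary signals needs more than linearly many rounds.

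The present paper finds the exact worst case. Let trader $i$ have $n_i$ possible signals, and put
$$K=\prod_i n_i,\qquad D=\sum_i (n_i-1).$$
The process always ends within $K$ stages. If the exchange economies which it encounters have unique equilibrium prices, it ends within $D+1$ stages, whatever the number of goods and future states. Our main result is that without uniqueness the bound $K$ cannot be lowered at all. Given at least two informed traders, one uninformed trader, and any strictly positive distribution of signals, we construct a two-good environment in which the market eliminates the joint signals *one at a time*. There are at most three equilibria, the highest price is selected, and Axiom L holds. The delay survives all small perturbations of probabilities and utilities, and it is not shortened by publishing the traders' tentative trades.

The reason for the contrast is as follows. At a fixed price, aggregate excess demand is a sum of terms each of which depends on one trader's signal. Under uniqueness, an announcement says exactly that this sum is zero. Each informative announcement thus adds an independent linear equation in $D$ unknowns, and the argument of [4] can be applied. With several equilibria, the announcement also says that no higher price would have cleared the market. This is an inequality, and an inequality may exclude only a single joint signal. The difficulty is to arrange that each exclusion moves the traders' expectations by just enough to produce the next one, exponentially many times in succession.

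Section 2 states the model. Section 3 describes the economy used in the lower bound and works out a case with four joint signals. Section 4 proves the main result and draws its consequence for learning. Section 5 shows that the bound $D+1$ is also attained, that exponential delay occurs with only two future states, and that it does not depend on the particular economy of Section 3. Section 6 lists some open questions.

## 2. THE MODEL

**2.1. DEFINITIONS.** The model is that of [9]. There are $N$ traders and $M$ goods. Trader $i$ observes a signal $s^i$ from a set $S^i$ with $n_i<\infty$ elements, and the signal specifies his endowment $\omega^i(s^i)\in R^M_{++}$. His utility $v^i(x,\sigma)$ depends on a future state $\sigma$ in a finite set $\Sigma$. It is continuous, strictly increasing, and strictly concave in $x\in R^M_+$. Let $S=\prod_i S^i$. A *stochastic environment* is a pair $(\pi,(v^i)_i)$, where $\pi$ is a strictly positive probability distribution on $S\times\Sigma$. We write $\mu$ for the marginal of $\pi$ on $S$, and define $K$ and $D$ as above. Several constructions add a trader $0$ who has only one signal. This changes neither $K$ nor $D$.

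An environment is *smooth* if each $v^i(\cdot,\sigma)$ is $C^2$ on $R^M_+$, with strictly positive gradient and negative definite Hessian. With $S\times\Sigma$ fixed, smooth environments are topologized by the Euclidean topology on $\pi$ and by $C^2$ convergence of utilities on compact sets.

**2.2. DEFINITIONS.** Prices are normalized to sum to one. Given endowments $(\omega^i)_i$ and distributions $(\phi^i)_i$ on $\Sigma$, let $w((\omega^i)_i,(\phi^i)_i)$ be a selected Walrasian equilibrium price of the economy with utilities $\sum_\sigma\phi^i(\sigma)v^i(\cdot,\sigma)$. Put $C_1(s)=S$, and for $a\ge1$ define
$$\phi^i_{a-1}(s)=\pi(\,\cdot\mid s^i,C_a(s)),\qquad f_a(s)=w\big((\omega^i(s^i))_i,(\phi^i_{a-1}(s))_i\big),$$
$$C_{a+1}(s)=\{s'\in C_a(s): f_a(s')=f_a(s)\}.$$
Thus $C_a(s)$, the *public event* at stage $a$, consists of the joint signals consistent with all earlier prices. The *length* of the process is
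$$A=\min\{a: f_{a+1}=f_a\},$$
and $f_A$ is the dynamic equilibrium price function. Since $f_{A+1}$ reveals nothing new, $f_a=f_A$ for all $a\ge A$.

**2.3. Estimation Schemes.** In each period $t$ a pair $(s_t,\sigma_t)$ is drawn independently from $\pi$, and the process is run with estimated expectations. An *estimation scheme* specifies, for each $i$ and $a$, an estimate of $\phi^i_a(s_t)$. The estimate is a function of trader $i$'s past and present signals, the past future states, and the past and present prices of stages $1,\dots,a$. Applying $w$ to these estimates gives the price $p_{(a+1)t}$. The scheme is *successful a.s.* if, for every $i$ and $a$, the estimation error tends to zero almost surely.

An environment satisfies *Axiom* L if, for each $s$ and $a\ge0$, there is a constant $c$ such that
$$\|w(\omega,\phi')-w(\omega,\phi)\|\le c\,\|\phi'-\phi\|$$
for all $\phi'$ near $\phi=(\phi^i_a(s))_i$, where $\omega=(\omega^i(s^i))_i$. Jordan [9, Proposition 4.3] constructs one scheme which is successful a.s. in every environment satisfying Axiom L. Because $S$ is finite, under Axiom L every successful scheme has the property that
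$$\|p_{at}-f_a(s_t)\|\to0\quad\text{a.s., for each }a. \tag{1}$$

**2.4. Remarks.** When $M=2$ we identify a price with the ratio $q=p_1/p_2$, and write $Z(q)$ for the aggregate excess demand for good 1. By strict monotonicity, $Z$ is positive for small $q$ and negative for large $q$. The *highest price rule* selects the largest zero of $Z$. This is where a tâtonnement ends if it starts from a sufficiently high price.

We will use three elementary facts about smooth two-good economies.

(a) In equilibrium someone consumes good 1, so $q$ is at most his marginal rate of substitution. Someone consumes good 2, so $q$ is at least that trader's rate. Hence the equilibrium prices of all economies near a given one lie in a fixed compact interval. Demand is jointly continuous in price and utility, so every equilibrium price of a nearby economy is close to one of the given economy.

(b) An interior demand is locally a $C^1$ function of price and beliefs, and its price derivative varies continuously with the utility function. This is the implicit function theorem applied to the first order condition.

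(c) A trader is at a *strict corner* if he sells all of his good 1 and his marginal rate of substitution is then strictly below $q$. Such a trader remains at a strict corner after small changes in price, beliefs, and utility.

## 3. AN EXAMPLE

**3.1. The Economy.** There are two goods, informed traders $1,\dots,N$, and an uninformed trader $0$. Endowments are nonrandom, with $\omega^i=(2,1)$ for $i\ge1$ and $\omega^0=(N,12N)$. Let $\Sigma=\{-1,1\}^N$. In terms of the trader's net trade $z=x-\omega^i$, the utilities are
$$v^i=-4\Big(1+\frac{\sigma^i}{100}\Big)\exp\Big(-\frac{15}{2}-z_1\Big)-\exp(-z_2),\qquad i\ge1,$$
$$v^0=-\frac43\exp\Big(\frac{21}{2}-\frac{3z_1}{N}\Big)-\exp\Big(-\frac{z_2}{N}\Big).$$
Let $w$ be the highest price rule. Beliefs matter only through $\theta^i\in[-1,1]$, trader $i$'s expectation of $\sigma^i$. Put
$$\lambda^i=\log(1+\theta^i/100),\qquad \Lambda=\frac1N\sum_{i=1}^N\lambda^i ,$$
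and note that $|\lambda^i|<1/50$.

The economy combines two familiar devices. Exponential utilities can generate three equilibria [1, 14], and a binding constraint on sales conceals a trader's information [7].

**3.2. LEMMA.** *There is a price $q_0\in(2,3)$ which is an equilibrium for all beliefs, and at which every informed trader is at a strict corner. If $\Lambda<0$, there is no other equilibrium. If $\Lambda=0$, the only other equilibrium is $4$. If $\Lambda>0$, there are exactly two others. The larger exceeds $4$, increases strictly with $\Lambda$, has an interior allocation, and satisfies $Z'<0$.*

*Proof.* By the first order conditions, trader 0 wishes to buy $Nd(q)$ units of good 1, and an unconstrained trader $i\ge1$ wishes to sell $y^i(q)$ units, where
$$d(q)=\frac{21/2-\log(q/4)}{3+q},\qquad y^i(q)=\frac{15/2+\log(q/4)-\lambda^i}{1+q}.$$
Since $d>-1$ and $qd<12$ for all $q$, trader 0's demand is always interior. For $q\ge2$ we have $y^i>0$, so trader $i$ sells $\min\{2,y^i(q)\}$. Subtraction gives
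$$y^i(q)-d(q)=\frac1{1+q}\Big(\frac{R(q)}{3+q}-\lambda^i\Big),\qquad R(q)=(4+2q)\log(q/4)+12-3q. \tag{2}$$
Here $R(4)=R'(4)=0$ and $R''(q)=(2q-4)/q^2$. So $R$ is strictly convex on $[2,\infty)$, with minimum zero at $4$. In particular, for $q\in[2,3]$,
$$\frac{R(q)}{3+q}\ge\frac{R(3)}6=\frac{3-10\log(4/3)}{6}>\frac1{50}. \tag{3}$$

On $(0,3]$ we have $d'<0$, and $d(2)>2>d(3)$. Define $q_0\in(2,3)$ by $d(q_0)=2$. Below $q_0$, trader 0 wishes to buy more than the others own. On $[q_0,3]$, (2) and (3) give $y^i>d$ for every $i$. At $q_0$ this puts every informed trader at a strict corner, and the market clears. On $(q_0,3]$ it gives $\min\{2,y^i\}>d$, so there is excess supply.

For $q\ge3$ we have $y^i<2$. All demands are then interior, and
$$Z(q)=-\frac{N\,[R(q)-\Lambda(3+q)]}{(1+q)(3+q)}.$$
The expression in brackets is strictly convex, is positive at $3$, and tends to infinity with $q$. It is positive throughout if $\Lambda<0$, and vanishes only at $4$ if $\Lambda=0$. If $\Lambda>0$ it is negative at $4$, so it has one simple zero on each side of $4$. At the larger zero its derivative in $q$ is positive and its derivative in $\Lambda$ is negative. The remaining assertions follow. ∎

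Call a price *low* if $q<3$ and *high* if $q>4$.

**3.3. LEMMA.** *Fix beliefs with $\Lambda\neq0$. For all smooth utilities sufficiently close to those of 3.1, and all beliefs sufficiently close to the given ones, the following hold.*

(i) *The selected price is close to its original value. It is low if the given $\Lambda$ is negative, and high if it is positive.*

(ii) *The selected price is a $C^1$ function of beliefs.*

(iii) *If the given $\Lambda$ is negative, each informed trader sells two units, and the price depends only on trader 0's expected utility function.*

*Proof.* At the originally selected price, each demand is interior or at a strict corner, and $Z'<0$. When $\Lambda<0$ the last fact holds because $Z=N(d-2)$ near $q_0$. By 2.4, there is a small interval about this price on which the perturbed excess demand is $C^1$ in price and beliefs, has negative price derivative, and changes sign. By 2.4(a) it has no zero above the interval. This proves (i), and (ii) follows from the implicit function theorem.

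When $\Lambda<0$ the strict corners persist. The price is then the point of $[2,3]$ at which trader 0 buys $2N$ units. By 2.4(b) his demand is still strictly decreasing on $[2,3]$, so this point is unique. ∎

**3.4. The Signals.** Given a strictly positive distribution $\mu$ on $S$ and a function $g=(g^1,\dots,g^N):S\to R^N$, define, for small $\varepsilon>0$,
$$\pi(s,\sigma)=\mu(s)\prod_i\frac{1+\varepsilon g^i(s)\sigma^i}{2}. \tag{4}$$
Then $E[\sigma^i\mid s]=\varepsilon g^i(s)$. For $s\in C\subset S$ put
$$(T_Cg)(s)=\sum_{i=1}^N E_\mu[g^i\mid s^i,C].$$
If the public event is $C$ and the joint signal is $s$, then
$$\Lambda=\frac{\varepsilon}{100N}(T_Cg)(s)+O(\varepsilon^2). \tag{5}$$
There are finitely many pairs $(s,C)$. Hence, for small $\varepsilon$, the price is $q_0$ wherever $T_Cg<0$ and is high wherever $T_Cg>0$.

Suppose, for example, that $N=2$ and the signals are independent fair coins. Let $s_1,\dots,s_4$ and $g$ be as in the following table, and let $C_a=\{s_a,\dots,s_4\}$.

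| $s$ | $g(s)$ | $T_{C_1}g$ | $T_{C_2}g$ | $T_{C_3}g$ | $T_{C_4}g$ |
|---|---|---|---|---|---|
| $s_1=(0,0)$ | $(5,-2)$ | $1$ | | | |
| $s_2=(1,0)$ | $(-5,2)$ | $-1$ | $1$ | | |
| $s_3=(1,1)$ | $(3,-8)$ | $-3$ | $-3$ | $1$ | |
| $s_4=(0,1)$ | $(-3,4)$ | $-1$ | $-5$ | $-5$ | $1$ |

At the first stage only $s_1$ produces a high price. A low price excludes $s_1$, and this raises the expectation of trader 2 when his signal is $0$. At the second stage a low price therefore excludes $s_2$, and so on. The process has length $4=K$, although $D+1=3$.

## 4. THE MAIN RESULT

We first establish the upper bounds, and then extend the example to arbitrary finite signal sets.

**4.1. Axiom U.** A stochastic environment satisfies *Axiom* U if, for each $s$ and each $a\ge0$, the exchange economy with endowments $(\omega^i(s^i))_i$ and beliefs $(\phi^i_a(s))_i$ has exactly one equilibrium price.

**4.2. PROPOSITION.** *Every stochastic environment has $A\le K$. Every stochastic environment satisfying Axiom* U *has $A\le D+1$.*

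*Proof.* Suppose that $C_{a+1}(s)=C_a(s)=C$. Then $f_a$ is constant on $C$, so at every point of $C$ the next stage repeats the beliefs and the price of stage $a$. By induction $f_b(s)=f_a(s)$ for all $b\ge a$. Let $a(s)$ be the first such $a$. Then $A\le\max_s a(s)$. The nonempty sets $C_1(s),\dots,C_{a(s)}(s)$ decrease strictly, so $a(s)\le K$.

Now assume Axiom U. Represent $s'\in S$ by the vector $\iota(s')$ which has a coordinate for each pair $(i,x)$ with $x\in S^i$, equal to $1$ if $s'^i=x$ and to $0$ otherwise. The affine hull of $\iota(S)$ has dimension $D$.

Fix $s$ and $a$, and write $C=C_a(s)$ and $p=f_a(s)$. For each signal $x\in S^i$ which occurs in $C$, let $z^i(x)\in R^M$ be the net demand at $p$ of trader $i$ with endowment $\omega^i(x)$ and beliefs $\pi(\cdot\mid x,C)$. It is unique by strict concavity. For other $x$ put $z^i(x)=0$. There is a linear map $Y$ with
$$Y\iota(s')=\sum_i z^i(s'^i)\qquad\text{for all }s'\in S.$$
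For $s'\in C$, this vector is zero exactly when $p$ clears the stage $a$ market at $s'$. By Axiom U, that happens exactly when $f_a(s')=p$. Therefore
$$C_{a+1}(s)=\{s'\in C: Y\iota(s')=0\}.$$
If $C_{a+1}(s)\ne C$, the kernel of $Y$ contains the affine hull of $\iota(C_{a+1}(s))$ but not that of $\iota(C)$. The dimension of the affine hull thus falls at each of the stages $1,\dots,a(s)-1$. Hence $a(s)\le D+1$. ∎

**4.3. Remarks.** The dimension count is due to Feigenbaum et al. [4], whose price is itself linear in the signals. The additional observation here is that only the market clearing condition at the announced price needs to be linear.

For the lower bound we will prescribe the traders' successive expectations and then solve for a distribution which generates them. Priors are constructed from prescribed beliefs in the study of Bayesian dialogues (e.g., [3]). In our problem the signal sets and $\mu$ are fixed in advance, and excluding a joint signal $s$ can alter trader $i$'s expectation only at the signal $s^i$. The next lemma shows that this leaves enough freedom.

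**4.4. LEMMA.** *Let $N\ge2$, and let $\mu$ be strictly positive on $S$. There are an enumeration $s_1,\dots,s_K$ of $S$ and a function $g:S\to R^N$ with the following properties, where $C_a=\{s_a,\dots,s_K\}$ and $C_{K+1}=\varnothing$.*

(i) *For each $a\le K$, $T_{C_a}g$ is positive at $s_a$ and negative on $C_{a+1}$.*

(ii) *The function $G=\sum_i g^i$ is nowhere zero, and is negative at no more than $D$ points.*

*Proof.* Identify $S^i$ with the integers modulo $n_i$. Enumerate $S$ so that $s_{a+1}$ is obtained from $s_a$ by adding $1$ to a single coordinate $j(a)$. This is the modular Gray code [10, Sect. 7.2.1.1]. To construct it, take such an enumeration of $S^2\times\dots\times S^N$. At each of its terms let the first coordinate run cyclically through all $n_1$ values, starting from the value at which the previous run ended.

We will define functions $\theta^i_a:S^i\to R$, for $a=1,\dots,K$, such that
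$$\sum_i\theta^i_a(s_a^i)=1,\qquad \theta^i_a(s^i_a+k)\ge\theta^i_a(s^i_a+k+1)+2\quad(0\le k\le n_i-2). \tag{6}$$
These conditions imply that
$$\sum_i\theta^i_a(s^i)\le-1\qquad\text{for every }s\ne s_a. \tag{7}$$

Choose any functions $\theta^i_1$ satisfying (6). Given the functions $\theta^i_a$, with $a<K$, let $j=j(a)$ and choose a trader $j'\ne j$. Obtain the functions $\theta^i_{a+1}$ by making two changes:

(a) raise the value of $\theta^{j'}_a$ at $s_a^{j'}$ by the positive amount $\theta^j_a(s^j_a)-\theta^j_a(s^j_a+1)$;

(b) lower the value of $\theta^j_a$ at $s^j_a$ by an amount $\ell_a$ large enough to put it at least $2$ below every other value of $\theta^j_a$.

Change (a) restores the equality in (6) at $s_{a+1}$, and preserves the inequalities for trader $j'$. Change (b) moves trader $j$'s largest value to the bottom of his cyclic order. So (6) holds at $a+1$. We remain free to increase $\ell_a$ at the time it is chosen.

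Let $m^i_a(x)=\mu\{s\in C_a:s^i=x\}$. Define $g^i(s_a)$ by
$$\mu(s_a)g^i(s_a)=m^i_a(x)\theta^i_a(x)-m^i_{a+1}(x)\theta^i_{a+1}(x),\qquad x=s^i_a, \tag{8}$$
where the last product is zero if $a=K$. For $x\neq s^i_a$ the right side of (8) vanishes, since neither factor changes between $a$ and $a+1$. Summing from $a$ to $K$ therefore gives, for every $x$,
$$\sum_{s\in C_a,\ s^i=x}\mu(s)g^i(s)=m^i_a(x)\theta^i_a(x).$$
Thus $E_\mu[g^i\mid s^i,C_a]=\theta^i_a(s^i)$ on $C_a$, and (i) follows from (6) and (7).

For (ii), note first that $G(s_K)=1$. For $a<K$, the value $G(s_a)$ does not depend on later choices. By (8) it is an affine function of $\ell_a$ with slope $m^j_{a+1}(s^j_a)/\mu(s_a)$, where $j=j(a)$. Whenever this slope is positive, choose $\ell_a$ so large that $G(s_a)>0$. If the slope is zero, then $s_a$ is the last joint signal in which trader $j$ receives $s^j_a$. Each pair $(j,x)$ has only one last occurrence, and for the $N$ pairs $(j,s^j_K)$ it is at $K$. So the slope is zero for at most $D$ values of $a<K$.

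Finally, add a small constant to $g^1$, if necessary, to remove any zeros of $G$. This preserves all of the strict inequalities. ∎

**4.5. PROPOSITION.** *Let $N\ge2$, let $S^1,\dots,S^N$ be any finite signal sets, and let $\mu$ be any strictly positive distribution on $S$. Take the traders, endowments, and utilities of 3.1, with the highest price rule. There are an enumeration $s_1,\dots,s_K$ of $S$ and a distribution $\pi$ with marginal $\mu$ such that this environment, and every smooth environment sufficiently near it, has the following properties.*

(i) *The price $f_a(s_b)$ is low for $a<b$ and high for $a=b$.*

(ii) $A=K$.

(iii) *The dynamic equilibrium price $f_A(s)$ is high for all but at most $D$ joint signals $s$.*

(iv) *Axiom* L *holds.*

*Proof.* Take the enumeration and the function $g$ from Lemma 4.4, and define $\pi$ by (4). Consider the finitely many belief profiles
$$(\pi(\cdot\mid s^i,C_a))_i\quad(a\le K,\ s\in C_a)\qquad\text{and}\qquad(\pi(\cdot\mid s))_i\quad(s\in S). \tag{9}$$
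By (5), we can fix $\varepsilon$ so small that $\Lambda$ has the sign of $(T_{C_a}g)(s)$ at profiles of the first kind, and the sign of $G(s)$ at profiles of the second kind. None of these numbers is zero. The profiles are continuous in $\pi$. Hence there is a neighborhood of the environment throughout which Lemma 3.3 applies to all of them.

Take any environment in this neighborhood. We claim that the public events at stage $a\le K$ are $\{s_1\},\dots,\{s_{a-1}\}$ and $C_a$. This is true for $a=1$. If it is true for $a$, Lemmas 4.4(i) and 3.3(i) show that $f_a$ is high at $s_a$ and low on $C_{a+1}$. Trader 0 has the same beliefs at all points of $C_a$, so $f_a$ is constant on $C_{a+1}$ by Lemma 3.3(iii). This proves the claim and (i).

By (i), $f_{a+1}(s_{a+1})\ne f_a(s_{a+1})$ for each $a<K$. With Proposition 4.2 this gives (ii). At stage $K$ every public event is a singleton, so $f_K(s)$ is high whenever $G(s)>0$. This gives (iii). Every belief profile arising in the process appears in (9), so (iv) follows from Lemma 3.3(ii). ∎

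Jordan's theorem applies to all of these environments. We now ask how soon traders who are learning can close the market in each period. In the next statement $s_t$ again denotes the joint signal drawn in period $t$.

**4.6. PROPOSITION.** (i) *If an environment satisfies Axioms* L *and* U, *every estimation scheme which is successful a.s. in it satisfies*
$$\|p_{(D+1)t}-f_A(s_t)\|\to0\quad\text{a.s.}$$

(ii) *Consider the environment constructed in Proposition 4.5 for uniform $\mu$, and any estimation scheme which is successful a.s. in it. Let period $t$ be stopped at a stage $a_t$, which may depend on the data in any way. If $\|p_{a_tt}-f_A(s_t)\|\to0$ a.s., then*
$$\liminf_{t\to\infty}\frac1t\sum_{\tau=1}^t a_\tau\ \ge\ \frac K2-D\quad\text{a.s.}$$

*Proof.* Part (i) follows from (1), since $f_{D+1}=f_A$ by Proposition 4.2.

For (ii), let $b_t$ be the position in the enumeration of the joint signal drawn in period $t$. Let $B$ be the set of positions at which $f_A$ is high, so that $\#B\ge K-D$. Apply (1) to the stages $1,\dots,K$. By Proposition 4.5(i), almost surely, for all large $t$, every price $p_{at}$ with $a<b_t$ is low. Low and high prices are a positive distance apart. Hence $a_t\ge b_t$ for all large $t$ with $b_t\in B$. By the strong law of large numbers, the lower limit is at least
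$$\frac1K\sum_{b\in B}b\ \ge\ \frac{(K-D)^2}{2K}\ \ge\ \frac K2-D.\qquad∎$$

**4.7. Remarks.** With $N$ independent fair coins, the two parts of Proposition 4.6 give $N+1$ and $2^{N-1}-N$ stages. The delay is not confined to improbable signals or to small price differences. At stage $a$, the relative price is below $3$ while the dynamic equilibrium price is above $4$ with probability at least $1-(a+N)2^{-N}$.

Publishing every tentative trade along with the price would not shorten the process. By Lemma 3.3(iii), the entire stage $a$ allocation is constant on $C_{a+1}$, and the other joint signals have already been identified.

Until the price first jumps, the realized economy has a unique equilibrium at every stage. Traders are learning from the absence of equilibria which would have appeared under other joint signals. Long quiet spells followed by a sudden change are known from [5] and from Hart and Tauman [6]. There a longer spell is obtained by enlarging the agents' partitions, whereas here each informed trader can have a single bit.

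## 5. THE SCOPE OF THE BOUNDS

This section first shows that the bound under Axiom U is exact. It then examines two features of Proposition 4.5, the large number of future states and the use of corner solutions.

**5.1. PROPOSITION.** *Let $S^1,\dots,S^N$ be finite signal sets with $D\ge1$, let $\mu$ be strictly positive, and add an uninformed trader $0$. There is a smooth two-good environment, with $\Sigma=\{-1,1\}^{N+1}$ and marginal $\mu$, such that it and every smooth environment sufficiently near it satisfy Axiom* U *and have $A=D+1$.*

*Proof.* Give each trader the endowment $(1,1)$ and the utility
$$\beta^i(\sigma)\log(1+x_1)+(2-\beta^i(\sigma))\log(1+x_2),$$
where $\beta^0=(N+2)c(2+\sigma^0)$, $\beta^i=c(2+\sigma^i)$ for $i\ge1$, and $c=1/(4N+8)$. All of the $\beta^i$ lie in $(0,1)$. Let $\bar\beta^i$ and $\theta^i$ be trader $i$'s expectations of $\beta^i$ and $\sigma^i$. At the prices $(p,1-p)$ he demands a positive amount of good 2 and $\max\{\bar\beta^i/p-1,0\}$ units of good 1. Aggregate demand for good 1 is strictly decreasing where it is positive, so equilibrium is unique.

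At $p=c(2+\theta^0)$, trader 0 demands the whole supply of $N+1$ units. If $\theta^i<\theta^0$ for all $i\ge1$, this is the equilibrium price and every informed trader is at a strict corner. If $\theta^i>\theta^0$ for some $i$, the equilibrium price is higher.

Give one signal of each informed trader the label $0$. Give the remaining $D$ signals, of all traders together, the distinct labels $1,\dots,D$. For $i\ge1$ let $g^i(s)$ be the label of $s^i$. Put
$$C_a=\{s:\max_{i\ge1}g^i(s)\le D+1-a\},\qquad a=1,\dots,D+1.$$
These sets decrease strictly from $S$ to a single point $s^*$. Let $b_a=D+\frac12-a$ for $a\le D$, and let $b_{D+1}=\frac14$. Put $g^0(s^*)=b_{D+1}$. For $a=D,\dots,1$ in turn, give $g^0$ the constant value on $C_a\setminus C_{a+1}$ which makes $E_\mu[g^0\mid C_a]=b_a$. Define $\pi$ by (4), with the product taken over $i=0,\dots,N$.

When the public event is $C_a$, we have $\theta^0=\varepsilon b_a$ and $\theta^i=\varepsilon g^i(s)$ for $i\ge1$. For $a\le D$, the price is therefore $c(2+\varepsilon b_a)$ on $C_{a+1}$ and is higher on $C_a\setminus C_{a+1}$. By induction $C_a(s^*)=C_a$ for all $a\le D+1$. The successive prices at $s^*$ are the $D+1$ distinct numbers $c(2+\varepsilon b_a)$. With Proposition 4.2 this gives $A=D+1$.

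Now perturb the environment slightly. The derivative $-\bar\beta^i/p^2$ is negative and bounded away from zero, up to and including the boundary $x_1=0$. By compactness, the perturbed demands for good 1 still have negative derivatives wherever they are positive, over the compact price range in 2.4(a). So equilibrium remains unique. The strict corners persist, so the price on $C_{a+1}$ is still determined by trader 0 alone. The strict inequalities between prices also persist, and the induction is unchanged. ∎

The next result uses only two future states. It also shows that, for most joint signals, almost all of the information about the future can arrive at the end of an exponentially long delay.

**5.2. PROPOSITION.** *In 3.1, let $\Sigma=\{-1,1\}$ and put $\sigma^i=\sigma$ for all $i$. Let $N\ge2$, $S=\{0,1\}^N$, $1\le m<2^{N-1}$, and $0<\eta<\frac12$. There are a distribution $\pi$ with uniform marginal on $S$, and a set $S^*$ of at least $2^N-m-N-1$ joint signals, such that this environment and every smooth environment sufficiently near it have the following properties.*

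(i) *Axiom* L *holds and $A>m$.*

(ii) *For $s\in S^*$, every $i$, and every $a\le m$, the distribution $\phi^i_a(s)$ gives each future state a probability within $\eta$ of $\frac12$.*

(iii) *For $s\in S^*$ and every $i$, the distribution $\phi^i_{m+1}(s)$ gives one future state a probability greater than $1-\eta$.*

*In particular, $A\ge2^{N-1}$ on a nonempty open set of environments with two future states.*

*Proof.* For a scalar function $g$, define $T_Cg$ by putting $g^i=g$ for all $i$. Let $V$ be the space of affine functions on $S$. Call $h:S\to R$ *balanced* if it sums to zero on each set $\{s:s^i=x\}$. This amounts to $N+1$ linear equations. If $h$ is balanced and vanishes outside $C$, then $E[h\mid s^i,C]=0$ for every trader, including trader 0.

*Step 1: large public events.* Suppose that $\#C>2^{N-1}$. A nonconstant affine function has a nonzero coefficient on some $s^i$. It then vanishes at no more than one end of each edge of the cube in direction $i$. So no nonzero element of $V$ vanishes on $C$, and $C$ affinely spans $R^N$. In particular every individual signal occurs in $C$, and $T_Cg$ is defined on all of $S$ and belongs to $V$.

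The map $T_C:R^S\to V$ is onto. Indeed, for $u\in V$,
$$\sum_{s\in C}u(s)(T_Cu)(s)=\sum_{i=1}^N\sum_{s\in C}E[u\mid s^i,C]^2 .$$
If $T_Cu=0$, then $u$ is orthogonal on $C$ to the indicator of every set $\{s^i=x\}$. Since $u$ is a linear combination of these indicators, it vanishes on $C$, and hence everywhere. So $T_C$ maps $V$ bijectively to itself.

*Step 2: excluding one joint signal at a time.* We construct distinct points $s_1,\dots,s_m$, and write $C_a=S\setminus\{s_1,\dots,s_{a-1}\}$. Let $U_a$ be the open set of functions $g$ such that, for every $b\le a$, $T_{C_b}g$ is positive at $s_b$ and negative on $C_{b+1}$. The points will be chosen so that $U_a$ is nonempty. Take $s_1=0$. By Step 1 there is a $g$ with $T_Sg=\frac12-\sum_i s^i$, so $U_1$ is nonempty.

Suppose that $U_a$ is nonempty, where $a\le m$. Since $\#C_{a+1}>2^{N-1}$, the point $s_a$ is an affine combination of points of $C_{a+1}$. Hence there is a balanced function $h$, vanishing outside $C_a$, with $h(s_a)=-1$. Adding any multiple of $h$ to an element of $U_a$ gives another element of $U_a$. Let $\kappa=T_{C_{a+1}}h$. Then
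$$\kappa(s)=\sum_{i:\ s^i=s^i_a}\frac1{\#\{s'\in C_{a+1}:s'^i=s^i\}}.$$
This is positive except at the vertex $\bar s$ opposite to $s_a$, where it is zero. Removing $s_a$ changes no informed trader's conditioning event at $\bar s$. Thus, if $\bar s\in C_{a+1}$, every $g\in U_a$ satisfies
$$(T_{C_{a+1}}g)(\bar s)=(T_{C_a}g)(\bar s)<0.$$

By Step 1, the functions $u=T_{C_{a+1}}g$ with $g\in U_a$ fill an open subset of $V$. For distinct $s,s'\ne\bar s$, the equation $u(s)/\kappa(s)=u(s')/\kappa(s')$ defines a proper subspace of $V$. We can therefore choose $g\in U_a$ so that the numbers $-u(s)/\kappa(s)$, for $s\in C_{a+1}\setminus\{\bar s\}$, are distinct. There are at least two of them. If $a<m$, take $r$ strictly between the smallest two. Then
$$T_{C_{a+1}}(g+rh)=u+r\kappa$$
is positive at exactly one point of $C_{a+1}$ and negative at the others. Call that point $s_{a+1}$. Then $g+rh\in U_{a+1}$.

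When $a=m$, choose $g\in U_m$ instead so that $u$ is one-to-one. For all sufficiently large $r$, the function $u+r\kappa$ is one-to-one and is positive except possibly at $\bar s$. We have thus obtained a function $g\in U_m$ for which $T_{C_{m+1}}g$ is one-to-one and nonzero on $C_{m+1}$, with at most one negative value there. These conditions are open, so we may also take $g$ to be nowhere zero.

*Step 3: adding hidden information.* Consider the polytope of balanced functions which vanish outside $C_{m+1}$ and are bounded by $1$ in absolute value. Let $h^*$ be an extreme point. At most $N+1$ points of $C_{m+1}$ have $|h^*|<1$. Otherwise those points would support a nonzero balanced function, a small multiple of which could be both added to and subtracted from $h^*$. Let $S^*=\{s:|h^*(s)|=1\}$. For small $\varepsilon>0$, define $\pi$ by the uniform marginal and
$$E[\sigma\mid s]=(1-\eta)h^*(s)+\varepsilon g(s).$$
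This number lies in $(-1,1)$ and is never zero. On $S^*$ its absolute value exceeds $1-2\eta$.

Given any of the public events $C_1,\dots,C_{m+1}$, the function $h^*$ contributes nothing to any trader's expectation. These expectations of $\sigma$ are therefore $O(\varepsilon)$, and (5) holds. As in Proposition 4.5, a low price at stage $a\le m$ excludes exactly $s_a$ from $C_a$. This gives (ii).

At stage $m+1$, the values of $\Lambda$ on $C_{m+1}$ are distinct and nonzero, and at most one is negative. By Lemma 3.2 the prices are distinct, so the joint signal is revealed. This gives (iii). For each $a\le m$ some joint signal has a low price at stage $a$ and a high price at stage $a+1$, so $A>m$.

Finally, $\Lambda\ne0$ at every belief profile in the process. Lemma 3.3 then gives Axiom L and extends all of the conclusions to a neighborhood of the environment. ∎

**5.3. DEFINITION.** Consider $N$ traders with smooth utilities, two goods, and nonrandom endowments. The utilities have a *fold* if, for some strictly positive common belief $\phi^*$, the two highest equilibrium prices $q_0<q_1$ have interior allocations, $Z'(q_0)\ne0$, and $Z<0$ on $(q_0,q_1)$.

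Thus $Z$ touches zero at $q_1$ without crossing it, as happens when a new pair of equilibria is about to appear.

**5.4. PROPOSITION.** *Suppose that $M=2$, $N\ge2$, $\#\Sigma\ge2N+1$, and the highest price rule is used. If a profile of smooth utilities has a fold, every neighborhood of it contains a smooth profile with the following property. For all finite signal sets with the given nonrandom endowments, and every strictly positive $\mu$, there is a distribution $\pi$ with marginal $\mu$ for which $A=K$.*

*Proof.* For $k=0,1$, let $x^{ik}$ be trader $i$'s bundle at $q_k$ under $\phi^*$. Define $\alpha^{ik}\in R^\Sigma$ by
$$\alpha^{ik}(\sigma)=\partial_1v^i(x^{ik},\sigma)-q_k\,\partial_2v^i(x^{ik},\sigma).$$
The first order conditions say that each $\alpha^{ik}$ is orthogonal to $\phi^*$.

We first make these $2N$ vectors linearly independent. Since $\#\Sigma\ge2N+1$, there are $2N$ independent vectors $\gamma^{ik}$ orthogonal to $\phi^*$. The bundles $x^{i0}$ and $x^{i1}$ differ, because the marginal rates of substitution there differ. Choose smooth functions $\chi^{ik}$ of compact support such that $\partial_1\chi^{ik}-q_k\partial_2\chi^{ik}=1$ at $x^{ik}$, and $\chi^{ik}$ vanishes near trader $i$'s other bundle. Add $\delta\sum_k\gamma^{ik}(\sigma)\chi^{ik}(x)$ to $v^i$. For small $\delta$ the utilities remain smooth, and expected utilities under $\phi^*$ do not change. The vectors $\alpha^{ik}$ become $\alpha^{ik}+\delta\gamma^{ik}$. Their Gram determinant is a nonzero polynomial in $\delta$, so they are independent for all small $\delta\ne0$. Fix such a perturbation, and keep the notation $\alpha^{ik}$.

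The constant vector is not orthogonal to $\phi^*$, so it is independent of the $\alpha^{ik}$. Let $-c_i<0$ be the second derivative of trader $i$'s expected utility at $x^{i1}$ in the direction $(1,-q_1)$. We can choose $\psi_1,\dots,\psi_N\in R^\Sigma$ with
$$\sum_\sigma\psi_j(\sigma)=0,\qquad\alpha^{i0}\cdot\psi_j=0,\qquad\alpha^{i1}\cdot\psi_j=\begin{cases}c_i&\text{if }i=j,\\0&\text{otherwise.}\end{cases}$$
Suppose that trader $i$ has the belief $\phi^*+\sum_j\xi_j\psi_j$, with $\xi$ small. His demand at $q_0$ is then $x^{i0}$, whatever $\xi$ may be. By the implicit function theorem, the derivative with respect to $\xi_j$ of his demand for good 1 at $q_1$, evaluated at $\xi=0$, is $1$ if $j=i$ and $0$ otherwise.

Take $g$ and the sets $C_a$ from Lemma 4.4, and put
$$\pi(s,\cdot)=\mu(s)\Big[\phi^*+\varepsilon\sum_jg^j(s)\psi_j\Big].$$
Fix $a$ and $s\in C_a$. Let $Z(q,\varepsilon)$ be the excess demand when each trader conditions on $s^i$ and $C_a$. By the preceding paragraph,
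$$Z(q_0,\varepsilon)=0,\qquad\frac{\partial Z}{\partial\varepsilon}(q_1,0)=(T_{C_a}g)(s).$$

If $s=s_a$, then $Z(q_1,\varepsilon)>0$ for small $\varepsilon>0$, and the selected price exceeds $q_1$.

If $s\in C_{a+1}$, then $\partial Z/\partial\varepsilon<0$ near $(q_1,0)$. Since $Z(\cdot,0)\le0$ near $q_1$, there is no equilibrium near $q_1$ for small $\varepsilon>0$. Near $q_0$ the function $Z(\cdot,\varepsilon)$ is strictly monotone, so its only zero there is $q_0$. By 2.4(a), the selected price is $q_0$.

Choose one $\varepsilon$ which serves for all $(a,s)$. By induction, the price at $s_b$ equals $q_0$ before stage $b$ and exceeds $q_1$ at stage $b$. Hence $A=K$. ∎

**5.5. Remarks.** Folds exist for any number of traders from two upward. In 3.1, delete the terms $\sigma^i/100$ and change each informed trader's endowment to $(8,1)$, keeping his utility for net trades. All demands are then interior, and $Z$ has the sign of $-R$. The function $R$ is strictly concave on $(0,2]$, tends to $-\infty$ at $0$, and is positive at $2$. It therefore has one simple zero below $2$, in addition to its tangency at $4$. Proposition 5.4 thus shows that the bound $K$ is attained for every list $(n_i)_i$ with at least two traders, whether or not any of them is uninformed.

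Proposition 5.4 does not assert that its conclusion holds on an open set. The openness in Propositions 4.5, 5.1, and 5.2 comes from strict corners. These are permitted in the model of [9, Sect. 2] and in its learning theorem, but are excluded by the boundary condition used for the genericity result in [9, Sect. 5].

## 6. CONCLUDING REMARKS

Jordan's learning theorem places only a local Lipschitz condition on the map from expectations to prices. At that level of generality, the number of stages which traders must learn and carry out can equal the number of joint signals. Uniqueness of Walrasian equilibrium, which plays no part in the convergence of the estimates, reduces this number from a product over traders to a sum.

Our lower bounds concern the worst case. The open sets we have constructed may be very small, and we make no claim about the length of the process in a typical environment. Proposition 4.6(ii) applies to schemes whose estimates converge to the correct expectations at each stage. It does not cover traders who agree to use their tentative demands as a code.

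Three questions remain. With two future states and $N$ binary signals, the greatest length under the highest price rule lies between $2^{N-1}$ and $2^N$, and we have not found its exact value. We do not know whether exponential delay is possible when there are two future states and the signals are independent conditional on the state. Finally, we have measured adjustment time only. Errors at one stage contaminate the data used at the next, and it would be useful to know how the number of sample periods required for learning grows with $A$.
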